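# The Second-Best Router: A Harmonic Law for Delegating to Dishonest LLM Specialists

Claude

*Autonomous unpublished manuscript*

## Abstract

Cao et al. (WWW 2026) proposed a mechanism that secures the utility of the second-best large language model (LLM) provider, even though providers may substitute models and inflate token counts. Their benchmark sends all queries to a single provider. We ask what remains of the guarantee when providers excel at different topics and the user routes by topic. The corresponding benchmark is the value of optimal routing after the most indispensable provider is removed. Let $n$ be the smaller of the numbers of providers and topics, and let $H_n$ be the $n$-th harmonic number. For $T$ queries, we give an $O(T^{2/3})$-approximately incentive compatible mechanism that earns a $1/H_n$ fraction of this benchmark, up to a sublinear loss. It uses no side payments, prior, or knowledge of costs. No mechanism can guarantee more than $1/H_{n-1}$, and $1/H_n$ is exactly optimal among mechanisms that do not misroute queries. A user who insists on keeping the original second-best guarantee can secure at most a $1/(n-1)$ fraction.

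## 1 Introduction

A customer of an LLM API sees an answer and a bill. The customer does not see which model produced the answer, or whether the billed tokens were needed. Cao et al. [4] model this as a repeated delegation game. They test the providers, hire the best one, and require it to match the runner-up. They also show that no fixed share of the gap between the two can be guaranteed in addition.

The customers large enough to run such a mechanism, such as aggregation platforms, have good reason to hire several providers. One may be best at code, another at mathematics, and a third at translation. The principle behind the second-best guarantee still makes sense for them: the user should do as well as in an honest market that has lost its most valuable member. **Can a user who routes still get the second-best service?**

The two obvious approaches fail. Suppose each of $K$ providers is useful only on its own topic, and each topic is worth one unit. Without any one provider, the market is worth $K-1$. A single contest for all the traffic guarantees $1$. A separate contest for each topic guarantees $0$, because no specialist has a rival. The user must make providers compete even when they cannot do each other's work.

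### 1.1 Our Contributions

**A Routed Second-Best Benchmark.** We add topics to the game of [4]. Our benchmark $u^{(1)}$ is the value of optimal routing among honest providers after the worst-case removal of one provider. With one topic and nonnegative utilities, it is the second-best utility $u_{SB}$ of [4]. We also treat the benchmark $u^{(r)}$, in which $r$ providers are removed.

**Impossibility Results.** With $n=\min\{\text{providers},\text{topics}\}$, no approximately incentive compatible mechanism guarantees more than $u^{(1)}/H_{n-1}$. The second-best principle therefore fails already with three providers and three topics. The bound tightens to $u^{(1)}/H_n$ for mechanisms that do not misroute, and to $u^{(1)}/(n-1)$ for mechanisms that also guarantee $u_{SB}$.

**A Matching Mechanism.** Our mechanism guarantees $u^{(1)}/H_n$, however the providers' skills overlap. Cheating is a provider's only source of profit, and the user does not know how much profit a given loss of quality buys. We therefore design contracts in which a better test result always leaves the provider at least as much room to profit, whatever its costs. The exact constant comes from a scoring rule that changes with the number of providers hired, chosen so that the user's gains telescope.

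## 2 Related Work

**Strategic Providers and Strategic Arms.** The game and the plan of testing providers and then enforcing a quota come from Cao et al. [4], who build on the strategic bandits of Braverman et al. [2]. Braverman, Schneider and Weinberg [3] allow values to vary across rounds and obtain a constant fraction of the second-highest total value. They also discuss the sum of the second-highest values per round. These benchmarks equal $1$ and $0$ in the example above, where ours equals $K-1$.

**Auctions for LLM Routing.** Recent mechanisms route queries through reverse auctions [5, 9, 13]. They set the monetary payments. In our game the price per token is fixed, and the user controls only who receives the next query.

**Prior-Free Auctions.** The closest result is due to Micali and Valiant [10]. For combinatorial auctions with money, they guarantee a logarithmic fraction of the optimal welfare without the "star" bidder, and prove a nearly matching bound. The logarithmic order in our theorem is thus familiar from auctions. What is new is that it is attainable without money, and that the ratio is determined to within $1/n$ for every $n$, and exactly when misrouting is excluded. Their setting allows general valuations and collusion, while ours is additive and lets the user test providers.

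Miltersen and Sheffet [11] use our benchmark for an auctioneer who already knows the valuations. Markets of pure specialists behave like digital goods auctions, whose optimal ratios Chen, Gravin and Lu [6] characterize. That characterization is for one-dimensional types and does not cover overlapping skills. Our impossibility proof adapts the equal-revenue argument of [6, 7].

**Borrowed Tools.** Combining second prices with an entry fee is standard [14]. Treating a test as evidence that can be understated but not overstated follows Green and Laffont [8], and a similar device appears in [3]. Cumulative performance reviews go back to Radner [12]. Replacing bounded rewards by coin tosses is used in [1].

## 3 The Model

### 3.1 The Delegation Game with Topics

**Interaction Protocol.** There are $K\ge2$ providers with public token prices $p_i>0$. The user commits to a mechanism for $T$ rounds. In round $t$ a query arrives with an observable topic $a_t\in[m]$, drawn independently with public probabilities $D_a>0$. The user either delegates it to a provider $d_t$ or keeps it and gets utility $0$. The mechanism of [4] also leaves some queries undelegated.

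The chosen provider $i$ takes an *action*. This consists of a cost per token $c_t\in[0,p_i]$ and a rule for padding the generated sequence $\tau_t$ into a reported sequence $\tau'_t$, where $|\tau_t|\le|\tau_t'|\le L$. As in [4], lengths may be real numbers. The user observes $\tau'_t$ and a reward $v_t\in[0,R]$. With $P=L\max_i p_i$, the user's utility and the provider's profit are

$$z_t=v_t-p_i|\tau_t'|\in[-P,R],\qquad \pi_t=p_i|\tau'_t|-c_t|\tau_t|\in[0,P].$$

Given the provider, topic and action, the outcome is independent of the past.

**Types and Truthful Behavior.** A provider's private *type* lists its available actions and their outcome distributions on every topic. The action set may be discrete or continuous. A *market* is a profile of types. Each provider may randomize privately. It observes the topics, the delegation choices, the messages addressed to it, and the outcomes of its own queries.

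The *truthful* action has $c_t=p_i$ and no padding, and earns zero profit. Let $u_{ia}$ be the user's expected utility when provider $i$ is truthful on topic $a$.

**Assumption 1 (Cheating costs the user something).** For each type there is a finite $\kappa>0$, unknown to the user, such that the means $(\bar z,\bar\pi)$ of every action on every topic $a$ satisfy $\bar\pi\le\kappa(u_{ia}-\bar z)$. In particular, $\bar z\le u_{ia}$.

**Remark 1.** Let $h(c)$ and $g(c)$ be the mean reward and length at cost $c$. Cao et al. assume both $h'-p_ig'\ge\gamma>0$ and $h'-cg'-g\ge0$. Either condition alone implies Assumption 1. An action with mean padding $\ell$ has $\bar z=h(c)-p_ig(c)-p_i\ell$ and $\bar\pi=(p_i-c)g(c)+p_i\ell$. The first condition gives $u_{ia}-\bar z\ge\gamma(p_i-c)+p_i\ell$, so $\kappa=\max\{1,L/\gamma\}$ works. The second gives $\bar z+\bar\pi=h(c)-cg(c)\le u_{ia}$, so $\kappa=1$ works.

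### 3.2 Goals of Mechanism Design

Asymptotic notation refers to $T\to\infty$ with the market and all other parameters fixed.

**Definition 1 (Incentive compatibility).** A strategy is *$\eta$-dominant* if no deviation raises the provider's expected profit by more than $\eta$, whatever strategies the others use. A mechanism is *$o(T)$-incentive compatible* if it prescribes for each provider an $o(T)$-dominant strategy that depends only on that provider's own type. It *guarantees* a benchmark if, in every market, the prescribed strategies give the user expected utility at least the benchmark minus $o(T)$.

**Definition 2 (Faithfulness).** A query on topic $a$ is *misrouted* if it is delegated to a provider $i$ with $u_{ia}<\max_k u_{ka}$. A mechanism is *faithful* if, in every market, it misroutes $o(T)$ queries in expectation under the prescribed strategies.

**Benchmarks.** Put $y_{ia}=D_a\max\{u_{ia},0\}$. For $0\le r<K$, define

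$$W_r(y)=\min_{J\subseteq[K],\,|J|=r}\ \sum_{a=1}^m\max_{i\notin J}y_{ia},\qquad u^{(r)}=T\,W_r(y).$$

Thus $u^{(0)}$ is the routed first-best and $u^{(1)}$ is the routed second-best. The benchmarks $u_{FB}$ and $u_{SB}$ of [4] are the largest and second-largest of the numbers $T\sum_aD_au_{ia}$.

Throughout, $n=\min\{K,m\}$ and $H_k=\sum_{j=1}^k1/j$, with $H_0=0$. For $1\le r\le\min\{K-1,m\}$, let

$$\rho_{n,r}=H_{n-1}-H_{r-1}+\frac rn .$$

The main case is $r=1$, where $\rho_{n,1}=H_n$.

## 4 Routed Second-Best Utility Guarantee Mechanism

> **Mechanism 1 (Harmonic Routing)**
>
> **Parameters.** $C=R+P$, $\;B=\lceil T^{2/3}\rceil$, $\;T_0=\lceil 2KB/\min_aD_a\rceil$, $\;\delta=C\sqrt{(\ln T)/B}$, $\;\Lambda=C\sqrt{T\ln T}$.
>
> *Exploration phase (the first $T_0$ rounds)*
>
> 1. Deal the first $KB$ queries of each topic to the providers in rotation, and keep the rest. If some topic occurs fewer than $KB$ times, keep all later queries and stop.
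> 2. After each delegated query, privately toss a coin with heads probability $(z_t+P)/C$. Let $N_{ia}$ count the heads for provider $i$ on topic $a$.
> 3. Form the *evidence* $e_{ia}=D_a\max\{0,\ CN_{ia}/B-P-\delta\}$.
>
> *Contracting phase (all ties favor the smaller index)*
>
> 4. The *leader* of a topic is the provider with the largest evidence on it, provided that evidence is positive. Let $A_i$ be the set of topics led by $i$. Put
> $$q_{ia}=\max_{k\ne i}e_{ka},\qquad w_i=\sum_{a\in A_i}e_{ia},\qquad V_i=\sum_{a\in A_i}q_{ia}.$$
> 5. Draw $j\in\{r,\dots,n\}$. Each $j<n$ has probability $1/(j\rho_{n,r})$, and $j=n$ has probability $r/(n\rho_{n,r})$.
> 6. If $j<n$, set $\beta=r/(j+1)$. Hire the $j$ providers with the largest *scores* $s_i=w_i-\beta V_i$, and let $\theta$ be the $(j+1)$-th largest score.
> 7. If $j=n$, hire everyone, and set $\beta=1$ and $\theta=0$.
> 8. Announce to each hired provider its *contract* $(A_i,Q_i)$, with quota $Q_i=\theta+\beta V_i$. The others get the contract $(\emptyset,0)$.
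>
> *Exploitation phase (the remaining $T_1=T-T_0$ rounds)*
>
> 9. Delegate each query to the provider whose contract contains its topic. If there is none, keep the query.
> 10. Let $Z_i(t)$ be the utility delivered by $i$ in the first $t$ rounds of this phase. Cancel its contract as soon as $Z_i(t)<Q_it-\Lambda$.

**Exploration phase.** Truthful service maximizes the chance of heads on every test. The coins prevent a provider from gaining by making its results more variable. The deduction $\delta$ ensures that, with high probability, no provider's evidence exceeds what it can deliver.

**Contracting phase.** The number $w_i$ is the value of the topics that $i$ leads, and $V_i$ is their value in the hands of the runners-up. A quota has two parts. The term $\beta V_i$ reflects competition within $i$'s topics. The term $\theta$ reflects competition for the $j$ contracts, which reaches even a specialist with no rival.

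**Exploitation phase.** A hired provider may cheat in any way that meets its quota. There is no blind trust phase as in [4], because the most that can be stolen during exploration already fits within the incentive error.

## 5 Our Results

We first give the limits on all mechanisms and then analyze Mechanism 1. Full proofs are in Appendix A.

### 5.1 Notations

A *plan* for provider $i$ on a set $A$ of topics chooses a possibly random action for each $a\in A$. If these actions have means $(\bar z_a,\bar\pi_a)$, the plan has *rates* $(z,\pi)=\sum_{a\in A}D_a(\bar z_a,\bar\pi_a)$.

A contract $(A,Q)$ is *affordable* for $i$ if $0\le Q\le\sum_{a\in A}D_au_{ia}$. Its value to the provider is

$$\Psi_i(A,Q)=\sup\{\pi:\ (z,\pi)\text{ are the rates of a plan on }A\text{ and }z\ge Q\}.$$

A *best plan* is one with $z\ge Q$ and $\pi\ge\Psi_i(A,Q)-1/T$.

### 5.2 Main Results

**Theorem 1 (Limits of routed guarantees).** *Let $L>1$, $R>\max_ip_i$ and $1\le r\le n-1$. Suppose an $o(T)$-incentive compatible mechanism guarantees $\xi u^{(r)}$, where $\xi\ge0$. Then:*

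*(a) $\xi\le1/(H_{n-1}-H_{r-1})$.*

*(b) If the mechanism is faithful, then $\xi\le1/\rho_{n,r}$.*

*(c) If $r=1$ and the mechanism also guarantees $u_{SB}$, then $\xi\le1/(n-1)$.*

*These bounds hold even if all types are noiseless and satisfy both conditions of [4].*

*Proof sketch.* We give each of $n$ providers a home topic on which it is unusually concise. By padding, it can imitate a less concise provider exactly. If its advantage follows the equal-revenue distribution, this limits the user's average gain to $n$ units. The three bounds follow by computing the average of the relevant benchmark.

For $K\le m$ and nonnegative utilities, part (c) is tight. Removing the best stand-alone provider leaves $K-1$ providers worth at most $u_{SB}$ each, so $u_{SB}\ge u^{(1)}/(K-1)$. A user who keeps the original guarantee therefore gains nothing in worst-case ratio by routing.

**Theorem 2 (Approximately dominant strategies).** *In Mechanism 1, the following strategy is $O(T^{2/3})$-dominant for every provider:*

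- *In the exploration phase, be truthful.*
- *In the exploitation phase, follow a fixed best plan if the contract is affordable, and be truthful otherwise.*

*Proof sketch.* An affordable contract is worth $T_1\Psi_i$ to its holder, up to $O(\sqrt{T\log T})$. Better evidence raises a provider's own score and lowers everyone else's, so it can only lower $\theta$. It may also win extra topics, but truthful service on those covers the extra quota. Hence better evidence never lowers $\Psi_i$. Finally, truthful exploration produces the stochastically best evidence.

**Theorem 3 (Routed utility guarantee).** *If the providers follow Theorem 2, then Mechanism 1 is faithful and the user's expected utility is at least*

$$\frac{u^{(r)}}{\rho_{n,r}}-O\!\left(T^{2/3}\sqrt{\log T}\right).$$

*Proof sketch.* Let $\Phi_k$ be the sum of the $k$ largest numbers $w_i-\frac rkV_i$. When $j<n$ providers are hired, their average quota is at least $\Phi_{j+1}-\Phi_j$. This holds even though the ranking of providers changes with $j$. The harmonic weights make these differences telescope, and the draw $j=n$ supplies the missing term.

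**Corollary 1 (The harmonic law).** *Under the hypotheses on $L$, $R$ and $r$ in Theorem 1, the largest fraction of $u^{(r)}$ that a faithful mechanism can guarantee is exactly $1/\rho_{n,r}$. Among all $o(T)$-incentive compatible mechanisms, the optimal fraction $\xi^*$ of the routed second-best satisfies*

$$\frac1{H_n}\le\xi^*\le\frac1{H_{n-1}}.$$

*No such mechanism guarantees all of $u^{(r)}$ when $r\le n/\mathrm e$.*

The last claim holds because $H_{n-1}-H_{r-1}>\ln(n/r)$. With a single topic, Theorem 3 gives the whole benchmark after one provider is removed. With at least as many topics as providers, this is impossible until more than a third of them are removed.

**Remark 2 (Removing the star instead).** The benchmark of [10] removes the provider $i^*$ with the largest row sum of $y$, and can exceed ours. We can guarantee a $1/(H_n+1)$ fraction of it. Compute $w_i$ and $V_i$ from $y$, and let $\Delta_i=w_i-V_i$ and $V=\sum_iV_i$. Removing $i$ costs exactly $\Delta_i$, and $V$ is the sum of the second-largest entries of the columns. Since $\max_i\Delta_i\le\sum_ay_{i^*a}\le\Delta_{i^*}+V$, that benchmark is at most $W_1(y)+V$ per round. Now take $r=1$, raise the weight of $j=n$ from $1/n$ to $1+1/n$, and renormalize. This adds $V$ to the sum in Lemma 3, and the other proofs are unchanged.

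## 6 A Worked Example

Take $K=m=4$ and $r=1$, and ignore sampling error. Rows are providers and columns are topics:

$$e=y=\begin{pmatrix}96&0&0&0\\12&84&0&0\\0&12&78&0\\0&0&12&72\end{pmatrix}.$$

Here $w=(96,84,78,72)$, $V=(12,12,12,0)$ and $W_1(y)=246$.

| $j$ | Probability | Scores | $\theta$ | Quotas | Total |
|---|---|---|---|---|---|
| 1 | 12/25 | 90, 78, 72, 72 | 78 | 84 | 84 |
| 2 | 6/25 | 92, 80, 74, 72 | 74 | 78, 78 | 156 |
| 3 | 4/25 | 93, 81, 75, 72 | 72 | 75, 75, 75 | 225 |
| 4 | 3/25 | not used | 0 | 12, 12, 12, 0 | 36 |

The expected total is $118.08=246/H_4$ per round. Separate contests guarantee $36$. No single provider delivers more than $96$ even when honest, so the mechanism exceeds the unrouted first-best in this market.

The example also shows why the rule needs tests. If provider 1 could simply claim $60$ on topic 2, then for $j=1$ it would cut provider 2's score to $54$ and its own quota from $84$ to $78$. The rule would not be truthful as a sealed-bid auction.

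## 7 Limitation

First, we do not determine the exact ratio for mechanisms that misroute on purpose. The gap in the ratio is $r/n$, and misrouting can help. For $K=2$ and nonnegative utilities, merging all topics into one gives the user all of $u^{(1)}=u_{SB}$.

Second, the mechanism creates competition by withholding traffic, so the user needs a fallback for the queries it keeps. The guarantee holds in expectation over the draw of $j$.

Third, the user must observe topics and rewards. As in [4], we assume that the user can commit, that providers know their own types and do not collude, and that they play the prescribed approximately dominant strategies.

## 8 Conclusion and Future Work

When providers specialize, the cost of dishonesty is no longer the loss of one provider. The user also loses a factor between $H_{n-1}$ and $H_n$, and the factor is exactly $H_n$ if queries must not be misrouted. Tests and quotas suffice to attain this bound.

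Two questions remain. One is whether deliberate misrouting attains $H_{K-1}$ whenever $m\ge K$. The other is to find the smallest $r$ for which all of $u^{(r)}$ can be guaranteed, which we have shown to exceed $n/\mathrm e$.

## Appendix A: Proofs

### A.1 Limits of Routed Guarantees

Let $\ell_0=\min\{L,R/\max_ip_i\}>1$. For $0\le u\le p_i(\ell_0-1)$, say that provider $i$ has the *linear technology $u$* on a topic if the following holds. At every cost $c\in[0,p_i]$, it generates the initial segment of length $\ell_0-u/p_i$ of one fixed sequence, and the reward is $c\ell_0$ regardless of padding.

The truthful utility is then $u$. Both conditions of [4] hold, since $h'-p_ig'=\ell_0$ and $h'-cg'-g=u/p_i$. Every query served with this technology satisfies

$$z_t+\pi_t=c_t\ell_0-c_t(\ell_0-u/p_i)=u\,c_t/p_i. \tag{1}$$

For $x\in[1,\infty)^n$, $b\in[0,1)$ and small enough $\varepsilon>0$, let $\mathcal M(x,b,\varepsilon)$ be the market of linear technologies with

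$$D_au_{ia}=\begin{cases}\varepsilon x_i&\text{if }a\le n\text{ and }i=a,\\ \varepsilon b&\text{if }a\le n\text{ and }i\ne a,\\ 0&\text{if }a>n.\end{cases}$$

**Lemma 1.** *Fix $b\in[0,1)$ and a continuous function $f:[1,\infty)^n\to[0,\infty)$. Suppose an $o(T)$-incentive compatible mechanism gives the user at least $\varepsilon Tf(x)-o(T)$ in every market $\mathcal M(x,b,\varepsilon)$. Suppose also that $b=0$ or that the mechanism is faithful. If $x_1,\dots,x_n$ are independent with $\Pr[x_i\ge\sigma]=1/\sigma$ for $\sigma\ge1$, then $\mathbb Ef(x)\le n$.*

*Proof.* Fix a grid $1=\sigma_0<\dots<\sigma_N$, and one $\varepsilon$ small enough for all $x$ on the grid. This gives finitely many markets, so the $o(1)$ terms below are uniform.

Under the prescribed strategies, let $\varepsilon T\,\Pi_i(x)\ge0$ be the expected profit of provider $i\le n$, and let

$$X_i(x)=\frac1{D_iT}\,\mathbb E\sum_t\frac{c_t}{p_i}\mathbf 1[d_t=i,\ a_t=i]\ \in[0,1].$$

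Consider the delegated queries not counted in any $X_i$. By (1), those on topics $a>n$ have $z_t+\pi_t=0$. The rest also have $z_t+\pi_t=0$ if $b=0$. They are misrouted in any case, so a faithful mechanism has only $o(T)$ of them in expectation. Summing (1) over all queries and using that profits are nonnegative, we get

$$f(x)\le\sum_{i\le n}\big(x_iX_i(x)-\Pi_i(x)\big)+o(1). \tag{2}$$

Fix $i$ and $x_{-i}$, and write $X^k$ and $\Pi^k$ for the values at $x_i=\sigma_k$. The type with $x_i=\sigma_{k+1}$ can run the strategy prescribed for $\sigma_k$, after first padding each sequence on topic $i$ to the one that $\sigma_k$ would have generated. The user and the other providers then observe the same process as under $\sigma_k$. The provider receives the same payments and saves $c_t\varepsilon(\sigma_{k+1}-\sigma_k)/(D_ip_i)$ on each such query. Incentive compatibility gives

$$\Pi^{k+1}\ge\Pi^k+(\sigma_{k+1}-\sigma_k)X^k-o(1). \tag{3}$$

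Let $\tilde x_i$ be the random variable $x_i$ rounded down to the grid, so that $\Pr[\tilde x_i\ge\sigma_k]=1/\sigma_k$. Take expectations over $\tilde x_i$ alone. From (3) and $\Pi^0\ge0$,

$$\mathbb E\,\Pi_i\ge\sum_{k<N}\frac{\sigma_{k+1}-\sigma_k}{\sigma_{k+1}}X^k-o(1).$$

On the other hand,

$$\mathbb E[\tilde x_iX_i]=\sum_{k<N}\sigma_k\Big(\frac1{\sigma_k}-\frac1{\sigma_{k+1}}\Big)X^k+X^N.$$

The two sums are equal, so $\mathbb E[\tilde x_iX_i-\Pi_i]\le1+o(1)$. Averaging (2) and letting $T\to\infty$ gives $\mathbb Ef(\tilde x)\le n$. Finally, take a sequence of grids along which $\tilde x\to x$ pointwise, and apply Fatou's lemma. ∎

**Proof of Theorem 1.** Order the coordinates as $x_{(1)}\ge\dots\ge x_{(n)}$. The variable $1/x_{(k)}$ is the $k$-th smallest of $n$ independent uniform variables, so it has the $\mathrm{Beta}(k,n+1-k)$ distribution. Hence $\mathbb Ex_{(k)}=n/(k-1)$ for $k\ge2$.

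In $\mathcal M(x,b,\varepsilon)$, removing a provider $i\le n$ lowers the value of topic $i$ from $\varepsilon x_i$ to $\varepsilon b$. Therefore

$$\frac{u^{(r)}}{\varepsilon T}=\sum_{k>r}x_{(k)}+rb,$$

which has mean $n(H_{n-1}-H_{r-1})+rb$. Apply Lemma 1 with $f$ equal to $\xi$ times this function. Taking $b=0$ proves (a). For a faithful mechanism, letting $b\uparrow1$ proves (b).

For (c), take $b=0$, so that $u_{SB}=\varepsilon Tx_{(2)}$. Lemma 1 applies to

$$f(x)=\max\Big\{x_{(2)},\ \xi\sum_{k\ge2}x_{(k)}\Big\}$$

and gives $\mathbb Ef(x)\le n=\mathbb Ex_{(2)}$. Thus $f(x)=x_{(2)}$ almost surely. By continuity and full support, equality holds on all of $[1,\infty)^n$. At $x=(1,\dots,1)$ this gives $\xi(n-1)\le1$. ∎

### A.2 Properties of Our Mechanism

The first two lemmas concern the contracting rule and hold for every nonnegative evidence matrix.

**Lemma 2 (Better evidence gives a better contract).** *Fix $j$ and a provider $i$, and let $(A,Q)$ be its contract under evidence $e$.*

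*(a) $0\le Q\le\sum_{a\in A}e_{ia}$.*

*(b) Let $e'$ agree with $e$ outside row $i$, with $e'_{ia}\le e_{ia}$ for all $a$. Then the contract $(A',Q')$ of $i$ under $e'$ satisfies*

$$A'\subseteq A\qquad\text{and}\qquad Q\le Q'+\sum_{a\in A\setminus A'}e_{ia}.$$

*Proof.* Every score $s_k=\sum_{a\in A_k}(e_{ka}-\beta q_{ka})$ is a sum of nonnegative terms, because $\beta\le1$ and $q_{ka}\le e_{ka}$ on $A_k$.

(a) The claim is trivial if $i$ is not hired. If it is hired, then $0\le\theta\le w_i-\beta V_i$, both for $j<n$ and for $j=n$. Hence $0\le Q\le w_i$.

(b) If $i$ is not hired under $e'$, the claim is (a). Suppose it is hired, and raise row $i$ from $e'$ to $e$. The numbers $q_{ia}$ do not change and $A_i$ can only grow, so $s_i$ does not decrease. For $k\ne i$, the set $A_k$ can only shrink and the numbers $q_{ka}$ can only rise, so $s_k$ does not increase. Hence $i$ remains hired, and $A'\subseteq A$.

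For $j<n$, the threshold $\theta$ faced by a hired provider is the $j$-th largest score of the others, so it does not increase. For $j=n$ it stays $0$. In both cases,

$$Q-Q'\le\beta\sum_{a\in A\setminus A'}q_{ia}\le\sum_{a\in A\setminus A'}e_{ia}.\qquad∎$$

**Lemma 3 (The quotas telescope).** *Let $G_j$ be the sum of all quotas when $j$ is drawn. Then $\mathbb E_jG_j\ge W_r(e)/\rho_{n,r}$.*

*Proof.* For $r\le k\le n$, define

$$\Phi_k=\max_{S\subseteq[K],\,|S|=k}\ \sum_{i\in S}\Big(w_i-\frac rkV_i\Big).$$

Let $r\le j<n$, and let $S$ be the hired set. The $j+1$ largest scores sum to $\Phi_{j+1}$, so $\theta=\Phi_{j+1}-\sum_{i\in S}s_i$. Since $\frac r{j+1}+\frac r{j(j+1)}=\frac rj$,

$$\frac{G_j}j=\theta+\frac r{j(j+1)}\sum_{i\in S}V_i=\Phi_{j+1}-\sum_{i\in S}\Big(w_i-\frac rjV_i\Big)\ge\Phi_{j+1}-\Phi_j .$$

At most $n$ providers lead a topic, and the others have $w_i=V_i=0$. All the numbers $w_i-\frac rnV_i$ are nonnegative. Since $\sum_iw_i=W_0(e)$ and $\sum_iV_i=G_n$, we have $\Phi_n=W_0(e)-\frac rnG_n$. Therefore

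$$\rho_{n,r}\,\mathbb E_jG_j=\sum_{j=r}^{n-1}\frac{G_j}j+\frac rnG_n\ge\Phi_n-\Phi_r+\frac rnG_n=W_0(e)-\Phi_r .$$

Let $J$ be a set of size $r$ with $\Phi_r=\sum_{i\in J}(w_i-V_i)$. Removing $J$ lowers the maximum on each topic $a\in A_i$, $i\in J$, by at least $e_{ia}-q_{ia}$. Hence $W_r(e)\le W_0(e)-\Phi_r$. ∎

**Lemma 4 (Enforcing a contract).** *Suppose provider $i$ starts the exploitation phase with an affordable contract $(A,Q)$. The following hold in that phase, whatever the others do.*

*(a) A best plan earns expected profit at least $T_1\Psi_i(A,Q)-P-1$, and delivers expected utility at least $T_1Q-R$.*

*(b) No strategy earns expected profit above $T_1\Psi_i(A,Q)+\kappa(\Lambda+C)$.*

*Proof.* Contracts cover disjoint topics and are never reassigned, so the other providers do not affect which queries $i$ receives. In this proof, set $z_t=\pi_t=0$ in rounds that $i$ does not serve.

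(a) Imagine running the plan without cancellation. The $z_t$ are then independent, lie in an interval of length $C$, and have mean at least $Q$. By Hoeffding's inequality,

$$\Pr[Z_i(t)<Qt-\Lambda]\le\exp\big(-2\Lambda^2/(tC^2)\big)\le T^{-2}.$$

So cancellation has probability at most $1/T$. It removes at most $PT$ of profit and $RT$ of utility, which proves (a).

(b) Let $\bar Q=\sum_{a\in A}D_au_{ia}$. The rates of plans on $A$ form a convex set that contains the truthful point $(\bar Q,0)$. By Assumption 1, they all satisfy $0\le\pi\le\kappa(\bar Q-z)$. Define $\psi(\zeta)=\sup\{\pi:z\ge\zeta\}$ for $\zeta\le\bar Q$. This function is concave, nonincreasing and nonnegative, and $\psi(Q)=\Psi_i(A,Q)$.

Take any plan with $z<Q$, and mix it with the truthful plan, giving the latter weight $(Q-z)/(\bar Q-z)$. The mixture has utility rate $Q$ and loses at most $\kappa(Q-z)$ in profit rate. Hence $\psi(\zeta)\le\psi(Q)+\kappa(Q-\zeta)$ for all $\zeta\le Q$. The left derivative of $\psi$ at $Q$ is therefore $-\lambda$ for some $\lambda\in[0,\kappa]$. By concavity, every plan satisfies

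$$\pi\le\psi(z)\le\psi(Q)-\lambda(z-Q). \tag{4}$$

Now fix any strategy, and let $\nu\le T_1$ be the last round in which the contract is in force. The history before round $t$ determines whether $t\le\nu$. Conditional on that history, the provider's behavior in round $t$ is a plan. Summing (4) gives

$$\mathbb E\sum_{t\le\nu}\pi_t\le\psi(Q)\,\mathbb E\nu-\lambda\,\mathbb E[Z_i(\nu)-Q\nu].$$

The contract survived round $\nu-1$, and $z_\nu-Q\ge-P-R$. Thus $Z_i(\nu)-Q\nu\ge-\Lambda-C$, which proves (b). ∎

Call exploration *complete* if every topic occurs at least $KB$ times in it. Each count has mean at least $2KB$. By the Chernoff bound, exploration is incomplete with probability at most $m\exp(-KB/4)$, regardless of strategies.

**Lemma 5 (Truthful exploration gives the best evidence).** *Condition on the topic sequence of a complete exploration, and fix the strategies of the providers other than $i$.*

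*(a) If $i$ is truthful, then with probability at least $1-2m/T^2$,*

$$y_{ia}-2\delta D_a\le e_{ia}\le y_{ia}\quad\text{for all }a. \tag{5}$$

*(b) Let $e'$ be the evidence matrix under any strategy of $i$. It can be coupled with a matrix $e$, distributed as under truthful exploration by $i$, so that the two agree outside row $i$ and $e'_{ia}\le e_{ia}$ for all $a$.*

*Proof.* (a) Under truthful play, the coins of $i$ are independent, with heads probability $\phi_a=(u_{ia}+P)/C$ on topic $a$. By Hoeffding's inequality, $|CN_{ia}/B-P-u_{ia}|>\delta$ has probability at most $2\exp(-2B\delta^2/C^2)=2/T^2$. A union bound over topics gives (5).

(b) The topic sequence fixes the delegation schedule, and providers do not see each other's outcomes. The other rows are therefore independent of $i$'s exploration, and their joint distribution does not depend on $i$'s strategy.

Consider a test of $i$ on topic $a$. Given the past and the chosen action, its coin has some heads probability $\phi$, and $\phi\le\phi_a$ by Assumption 1. Define a second coin as follows. It shows heads if the first does. Otherwise it shows heads with probability $(\phi_a-\phi)/(1-\phi)$, using fresh randomness. Each second coin has conditional heads probability exactly $\phi_a$, so the second coins have the same joint distribution as truthful coins. Compute row $i$ of $e$ from them. Evidence is nondecreasing in the number of heads, which gives the inequality. ∎

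**Proof of Theorem 2.** Fix $i$, the strategies of the others, and a deviation by $i$. Couple the resulting evidence $e'$ with truthful evidence $e$ by Lemma 5(b), and use the same draw of $j$ for both. Let $(A',Q')$ and $(A,Q)$ be the two contracts of $i$. Let $\mathcal E$ be the event that exploration is complete and row $i$ of $e$ satisfies (5). Then $\Pr[\mathcal E^c]=O(T^{-2})$.

On $\mathcal E$, every $a\in A$ has $0<e_{ia}\le y_{ia}$, and hence $e'_{ia}\le e_{ia}\le D_au_{ia}$. By Lemma 2, both contracts are affordable.

Take any plan on $A'$ that meets $Q'$, and extend it to $A$ by serving the extra topics truthfully. Its profit rate is unchanged. Its utility rate rises by at least $\sum_{a\in A\setminus A'}e_{ia}$, so it meets $Q$ by Lemma 2(b). Thus, on $\mathcal E$,

$$\Psi_i(A',Q')\le\Psi_i(A,Q).$$

Exploration yields a profit of at most $PT_0$. By Lemma 4(b), the deviation earns at most

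$$PT_0+T_1\,\mathbb E[\mathbf 1_{\mathcal E}\Psi_i(A,Q)]+\kappa(\Lambda+C)+PT\Pr[\mathcal E^c].$$

Profits are nonnegative, so by Lemma 4(a) the prescribed strategy earns at least

$$T_1\,\mathbb E[\mathbf 1_{\mathcal E}\Psi_i(A,Q)]-P-1.$$

The difference is $O(T^{2/3})$, uniformly over the deviation and the strategies of the others. ∎

**Proof of Theorem 3.** Let $\mathcal G$ be the event that exploration is complete and (5) holds for every provider. Then $\Pr[\mathcal G^c]=O(T^{-2})$. On $\mathcal G$ all contracts are affordable, as in the previous proof. Since $\sum_aD_a=1$, we also have $W_r(e)\ge W_r(y)-2\delta$ on $\mathcal G$.

The draw of $j$ is independent of the evidence, and the user loses at most $P$ in any round. By Lemmas 3 and 4(a), the user's expected utility is at least

$$\Pr[\mathcal G]\,T_1\,\frac{W_r(y)-2\delta}{\rho_{n,r}}-KR-PT_0-PT\Pr[\mathcal G^c]=\frac{u^{(r)}}{\rho_{n,r}}-O\!\left(T^{2/3}\sqrt{\log T}\right).$$

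It remains to check faithfulness. On $\mathcal G$, the leader $i$ of a topic $a$ satisfies $u_{ia}\ge u_{ka}-2\delta$ for every $k$, by (5). The market is fixed and $\delta\to0$, so for large $T$ this forces $u_{ia}=\max_ku_{ka}$. Only leaders serve queries during exploitation. The expected number of misrouted queries is therefore at most $T_0+T\Pr[\mathcal G^c]=o(T)$. ∎
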